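\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}

\begin{document}

\begin{center}
{\LARGE\bf On the Consistency of Adaptive L$_p$ Depth Classifiers:\\[2mm] A Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
Dutta and Ghosh (2016) built classifiers from L$_p$ depth, selecting $p$ by a trimmed kernel likelihood. We give a short, self-contained proof that the selected $p$ is consistent and that the classifiers attain the Bayes risk asymptotically. A counting inequality makes the terms of the log-likelihood uniformly integrable. This replaces the uniform approximation of the log-density on expanding sets, and removes the need for a lower bound on the density of the depth. The cross-validated threshold is handled without proving that it converges. A separate argument covers likelihood ratios that are constant on a set of positive probability, where the original proof does not apply.

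\medskip\noindent{\bf Short title}: Consistency of L$_p$ depth classifiers

\section{Introduction}

A depth function describes the position of a point within a multivariate distribution by a single number. When each class density is a function of the corresponding depth, these numbers suffice for optimal classification. Elliptic distributions have this property, which underlies the Bayes risk consistency results of Ghosh and Chaudhuri (2005), Dutta and Ghosh (2012) and Li, Cuesta-Albertos and Liu (2012). Paindaveine and Van Bever (2015) obtained consistency by another route, using depth based neighbourhoods.

Dutta and Ghosh (2016), referred to below as DG, considered the larger family
\begin{equation}\label{model}
f(x)=\psi(\|A(x-b)\|_{p_0}),\qquad x\in\R^d,
\end{equation}
with $\psi$ continuous, $A$ non-singular and $p_0\ge1$ unknown. Their main result is the Bayes risk consistency of a generalized L$_p$ depth classifier (Theorem 3). It rests on the consistency of an estimate of $p_0$ (Theorem 1), which also yields a result on the maximum depth classifier (Theorem 2). We prove all three and keep their numbering.

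The difficulty in Theorem 1 is that the logarithm of a kernel estimate is unstable where the density is small. DG control it uniformly on an expanding set, by balancing a rate of convergence against a lower bound on the density. But the likelihood evaluates the estimate only at the points from which it was built, and few of those can receive a small value. Indeed, the Gaussian kernel estimate $\hat g$ based on {\it any} $t_1,\dots,t_n\in[0,1]$, with any bandwidth at most $1$, satisfies
\[
\frac1n\sum_{i=1}^n\frac1{\hat g(t_i)}\le 9 .
\]
It is therefore enough to prove convergence at a single randomly chosen observation. The inequality is the covering bound of Devroye and Wagner (1980) and Spiegelman and Sacks (1980), applied to an empirical measure.

Sections 2 and 3 state the results, and Section 3.3 compares the two proofs. The Appendix contains the complete argument.

\section{Estimation of L$_p$ Depth}

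Let $X,X_1,\dots,X_n$ be independent with density (\ref{model}). For $p\ge1$, put $r_p(x)=\|A(x-b)\|_p$. The L$_p$ depth is $\delta_p=1/(1+r_p)$. Let $g_p$ be the density of $\delta_p(X)$ on $(0,1)$, extended by zero, and let $|A|=|\det A|$. For $x\ne b$, define
\[
u_p(x)=|A|\,c_p\,\frac{\delta_p(x)^{d+1}}{\{1-\delta_p(x)\}^{d-1}},\qquad
c_p=\frac{p^{d-1}\Gamma(d/p)}{\{2\Gamma(1/p)\}^d},\qquad
f(x,p)=u_p(x)\,g_p(\delta_p(x)).
\]
Each $f(\cdot,p)$ is a density, and $f(\cdot,p_0)=f$ (see Lemma 1 in the Appendix).

\subsection{Estimation of $p$}

Substituting estimates $\hat A,\hat b$ for $A,b$ gives $\hat r_p$, $\hat\delta_p$ and $\hat u_p$. With $K$ the standard normal density, $h=h_n$ a bandwidth and $K_h=h^{-1}K(\cdot/h)$, set
\[
\hat g_p(t)=\frac1n\sum_{i=1}^nK_h(t-\hat\delta_p(X_i)),\qquad
\hat f(x,p)=\hat u_p(x)\,\hat g_p(\hat\delta_p(x)).
\]
The estimate $\hat p$ maximizes the trimmed log-likelihood
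\[
\varphi_p=\sum_{i:\ \zeta_{1n}\le\hat\delta_p(X_i)\le\zeta_{2n}}\log\hat f(X_i,p)
\]
over a finite set $\cP\subset[1,\infty)$. The levels $\zeta_{1n},\zeta_{2n}$ may depend on $p$. We assume the following for each $p\in\cP\cup\{p_0\}$.
\begin{itemize}
\item[(A1)] $\hat A=A+O_P(n^{-1/2})$ and $\hat b=b+O_P(n^{-1/2})$.
\item[(A2)] $g_p$ is absolutely continuous on the unit interval (hence bounded), and $h=O(n^{-\gamma})$ for some $\gamma>0$.
\item[(A3)] $n^{1/2}h^2\to\infty$.
\item[(A4)] $n^{1/2}\min\{\zeta_{1n},1-\zeta_{2n}\}\to\infty$, and $\limsup\zeta_{1n}<\delta_p(X)<\liminf\zeta_{2n}$ almost surely.
\end{itemize}

\head{Theorem 1} {\it Under (A1)--(A4), $n^{-1}\varphi_p\toP E\log f(X,p)$ for each $p\in\cP$, and the limit is finite. Hence, with probability tending to one, $\hat p$ minimizes the Kullback--Leibler divergence $E\log\{f(X)/f(X,p)\}$ over $\cP$. If $p_0\in\cP$ and $d\ge2$, the only minimizer is $p_0$, so that $P(\hat p=p_0)\to1$.}

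\medskip
When $d=1$, neither the depth nor the density estimate depends on $p$. There is then nothing to select, and Theorems 2 and 3 remain valid.

\subsection{Relation to the original conditions}

Conditions (A1) and (A2) correspond to (C1) and (C2) of DG. Their (C3) requires $n^{1/2}h^2\inf_{[\zeta_{1n},\zeta_{2n}]}g_p\to\infty$, which implies (A3) because $g_p$ is bounded. They assume the first part of (A4), and take $\zeta_{1n},\zeta_{2n}$ to be quantiles of $g_p$ of orders tending to $0$ and $1$. These converge to the ends of the support of $g_p$, which gives the second part.

DG allow $\hat A$ to estimate $a_0A$ for some $a_0>0$. This reduces to (A1) on rewriting (\ref{model}) with $a_0A$ and $\psi(\cdot/a_0)$. The depth changes by the diffeomorphism $t\mapsto t/\{t+a_0(1-t)\}$ of $[0,1]$, so (A2) and $f(\cdot,p)$ are unaffected. If $f$ has full support, as in their Theorem 3, quantiles on either scale satisfy (A4). Otherwise the quantiles have to be understood on the scale that $\hat A$ estimates. Without this convention, for $f$ supported on a shell and $a_0$ large, every observation would be trimmed for every $p$.

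\section{Classification with L$_p$ Depth}

Consider $J$ classes with priors $\pi_j>0$, densities $f_j(x)=\psi_j(\|A_j(x-b_j)\|_{p_j})$ of the form (\ref{model}), and independent training samples of sizes $n_j$. The estimates of Section 2 are computed within each class and carry a subscript $j$. Limits are taken as $\min_jn_j\to\infty$, with no restriction on the relative sample sizes.

\subsection{Maximum L$_p$ depth classifier}

Here one common $\hat p$ maximizes the sum of the $J$ trimmed log-likelihoods. The classifier ${\sf d}_1$ assigns $x$ to a class for which $\hat\delta_{\hat p,j}(x)$ is largest.

\head{Theorem 2} {\it Let the priors be equal, and let $f_j(x)=\psi(\|A(x-b_j)\|_{p_0})$ with $p_0\in\cP$ be unimodal, i.e., let $\psi$ be non-increasing. If (A1)--(A4) hold in each class, the misclassification rate of ${\sf d}_1$ tends to the Bayes risk.}

\subsection{Generalized L$_p$ depth classifier}

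For two classes, put $\hat L(x)=\hat f_1(x,\hat p_1)/\hat f_2(x,\hat p_2)$. The classifier ${\sf d}_2$ chooses class 1 exactly when $\hat L(x)>\hat k$, where $\hat k$ minimizes
\[
\Delta^{CV}(k)=\pi_1\hat F_1(k)+\pi_2\{1-\hat F_2(k)\}.
\]
Here $\hat F_j$ is the empirical distribution function of the leave-one-out values of $\hat L$ at the training points of class $j$. As in DG, the bandwidths and exponents stay fixed when a point is left out. The estimates $\hat A_j,\hat b_j$ may be either kept or recomputed. For $J>2$, every pair of classes is compared in this way, and a class with the most wins is chosen.

\head{Theorem 3} {\it If $p_j\in\cP$ and (A1)--(A4) hold for each class $j$, the misclassification rate of ${\sf d}_2$ tends to the Bayes risk.}

\medskip
DG also assume that each density has full support and that each class has a non-empty Bayes region. Our proof uses neither assumption.

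\subsection{Comparison with earlier proofs}

The only earlier proof of these theorems known to us is that of DG. Besides (C3), it uses the uniform rate of Silverman (1978) for kernel estimates. It then shows that $\hat k$ converges by appealing to the proof of Lemma 3 of Dutta and Ghosh (2012), and refers to Tewari and Bartlett (2007) for $J>2$. None of these is needed here. The limit theorems behind our proof are the law of large numbers and the $O_P(n^{-1/2})$ bound on the Kolmogorov--Smirnov statistic.

One case needs more. Say that two classes have {\it no ties} if their densities are positive almost everywhere and every level set of $L=f_1/f_2$ is null. The hypotheses of DG permit ties. For $f_j(x)\propto\exp(-\|x-b_j\|_1)$ with $b_1=(0,0)^T$, $b_2=(1,1)^T$ and equal priors, $L=e^2$ on a whole quadrant, and the risk of the rule $\{L>k\}$ jumps at $k=e^2$. The proof in DG requires $\Delta^{CV}$ to converge uniformly to this risk curve. That cannot happen, since $\Delta^{CV}$ is uniformly close to a continuous function (Lemma 4). We settle ties in the last part of the Appendix, using Hoeffding's inequality and the central limit theorem. That part is needed for no other purpose.

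Outside that part, (A2) and (A3) can be weakened. It suffices that $g_p$ be bounded and continuous on $(0,1)$, and that $h\to0$ and $n^{1/2}h\to\infty$ in probability. Thus Theorems 1 and 2, and Theorem 3 without ties, also hold for data driven bandwidths. We do not claim this extension when there are ties.

Apart from the covering bound, we borrow several familiar ideas. The likelihood is essentially a kernel estimate of entropy, as in Ahmad and Lin (1976) and Hall and Morton (1993). Lemma 1 is the usual radial formula, which also appears in DG. The integration by parts in Lemma 2 is due to Nadaraya (1965). The two-class risk comparisons are standard (see Devroye, Gy\"orfi and Lugosi, 1996). For ties, we combine the asymptotic normality of kernel estimates (Parzen, 1962; see Liebscher, 2005, for elliptic densities with estimated parameters) with a second moment treatment of leave-one-out errors in the manner of Rogers and Wagner (1978). Everything we use from these sources is proved below.

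\section*{Appendix: Proofs and Mathematical Details}

We drop the subscript $p$ when it is fixed. The letter $C$ denotes constants that do not depend on $n$.

\head{Lemma 1} For measurable $\phi\ge0$, we have $\int\phi(\delta(x))u(x)\,dx=\int_0^1\phi(t)\,dt$. Consequently $f(\cdot,p)$ is the unique density that is a function of $\delta$ and under which $\delta$ has density $g$. In particular, $f(\cdot,p_0)=f$.

\head{Proof of Lemma 1} The unit $l_p$ ball has volume $1/(dc_p)$, so $\{\delta\ge t\}$ has volume $(1/t-1)^d/(dc_p|A|)$. Differentiating, the image of Lebesgue measure under $\delta$ has density $(1-t)^{d-1}/(c_p|A|t^{d+1})$. This is the reciprocal of the value of $u$ on $\{\delta=t\}$, which proves the formula. Any density that is a function of $\delta$ can be written as $u\,w(\delta)$, and the formula shows that $\delta$ then has density $w$. \hfill$\Box$

\head{Lemma 2} We have $e_n:=\|\hat\delta-\delta\|_\infty=O_P(n^{-1/2})$ and $\|\hat g\|_\infty\le\|g\|_\infty+o_P(1)$. Also, $\hat f(\cdot,p)\toP f(\cdot,p)$ uniformly on compact subsets of $\R^d\setminus\{b\}$.

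\head{Proof of Lemma 2} The triangle inequality gives, in terms of the induced matrix norm,
\begin{equation}\label{lip}
|\hat\delta-\delta|\le\frac{|\hat r-r|}{1+r}\le\|(\hat A-A)A^{-1}\|_p+\|\hat A(\hat b-b)\|_p=O_P(n^{-1/2}).
\end{equation}
Let $G$ be the distribution function of $\delta(X)$. Let $G_n$ and $\hat G$ be the empirical distribution functions of the $\delta(X_i)$ and the $\hat\delta(X_i)$. Since $G_n(t-e_n)\le\hat G(t)\le G_n(t+e_n)$ and $\int|K_h'|\le1/h$, integration by parts yields
\[
\|\hat g-K_h*g\|_\infty\le\frac{\|\hat G-G\|_\infty}{h}
\le\frac{\|G_n-G\|_\infty+e_n\|g\|_\infty}{h}=O_P(n^{-1/2}h^{-1})=o_P(1).
\]
The remaining claims follow because $K_h*g\le\|g\|_\infty$, and $K_h*g\to g$ uniformly on compact subsets of $(0,1)$. \hfill$\Box$

\head{Lemma 3} Let $t_1,\dots,t_n\in[0,1]$, $h\le1$ and $\hat g(t)=n^{-1}\sum_iK_h(t-t_i)$. Then $n^{-1}\sum_i1/\hat g(t_i)\le2/K(1)<9$.

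\head{Proof of Lemma 3} Partition $[0,1]$ into at most $2/h$ intervals of length at most $h$. If an interval contains $m\ge1$ of the points, then $\hat g\ge mK(1)/(nh)$ at each of them. So each interval contributes at most $h/K(1)$ to the average. \hfill$\Box$

\head{Proof of Theorem 1} Fix $p$, and let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data. Put $D=\delta(X_I)$, $\hat D=\hat\delta(X_I)$ and
\[
W=\log f(X_I,p),\qquad \hat W={\bf 1}\{\zeta_{1n}\le\hat D\le\zeta_{2n}\}\log\hat f(X_I,p).
\]
The point $X_I$ has density $f$, and $g(D)>0$ almost surely. Thus Lemma 2 and (A4) give $\hat W-W\toP0$. Since $D$ has the bounded density $g$ on $(0,1)$, the variables $\log\{D(1-D)\}$, $\log g(D)$ and $W$ have finite second moments, which do not depend on $n$.

Let $\Omega_n$ be the event that
\[
h\le1,\qquad e_n\le\min\{\zeta_{1n},1-\zeta_{2n}\},\qquad \|\hat g\|_\infty\le\|g\|_\infty+1,\qquad \tfrac12\le|\hat A|/|A|\le2 .
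\]
Its probability tends to one. On $\Omega_n$, if $X_I$ is not trimmed, then $D\le2\hat D$ and $1-D\le2(1-\hat D)$. Using $\log(1/z)\le z^{-1/2}$, we obtain on $\Omega_n$
\[
|\hat W|\le C+(d+1)\,|\log\{D(1-D)\}|+\hat g(\hat D)^{-1/2}.
\]
By Lemma 3, the last term has second moment at most $9$ given the data. Hence $(\hat W-W){\bf 1}_{\Omega_n}$ is bounded in $L^2$. As it tends to zero in probability, it does so in $L^1$. Averaging over $I$ gives
\[
\frac{\varphi_p}{n}-\frac1n\sum_{i=1}^n\log f(X_i,p)\toP0,
\]
and the law of large numbers proves the first assertion. The second follows because $\cP$ is finite and $E\log f(X)=E\log f(X,p_0)$ is finite.

The divergence is non-negative, and vanishes exactly when $f(\cdot,p)=f$ almost everywhere. Suppose that this happens for some $p\ne p_0$, with $d\ge2$. By continuity, $\psi(\|y\|_{p_0})$ is then a function of $\|y\|_p$. Comparing $y=(r,0,\dots,0)^T$ with $y=rd^{-1/p}(1,\dots,1)^T$ gives $\psi(r)=\psi(\lambda r)$ for all $r>0$, where $\lambda=d^{1/p_0-1/p}\ne1$. But then $1=\int\psi(r_{p_0}(x))\,dx=\int\psi(\lambda r_{p_0}(x))\,dx=\lambda^{-d}$, a contradiction. \hfill$\Box$

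\head{Proof of Theorem 2} For $d\ge2$, with probability tending to one, $p_0$ is the unique maximizer of each of the $J$ log-likelihoods, and hence of their sum. So, for any $d$, we may take $\hat p=p_0$. Fix $x$. By (\ref{lip}), with probability tending to one ${\sf d}_1(x)$ is among the maximizers of $\delta_{p_0,j}(x)$. These also maximize $f_j(x)$, since $\psi$ is non-increasing. Dominated convergence completes the proof. \hfill$\Box$

\medskip
For Theorem 3, we may likewise replace each $\hat p_j$ by $p_j$, and we do so from now on. Let $F_j$ be the conditional distribution function of $\hat L(Y)$ given the training data, where $Y$ is a new observation from class $j$.

\head{Lemma 4} For $j=1,2$, there are continuous distribution functions $H_j$, possibly depending on the data, such that $\|F_j-H_j\|_\infty+\|\hat F_j-H_j\|_\infty\toP0$.

\head{Proof of Lemma 4 when there are no ties} If $F$ and $H$ are distribution functions and $H(k_i)=i/m$ for $0<i<m$, monotonicity gives P\'olya's bound
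\begin{equation}\label{polya}
\|F-H\|_\infty\le1/m+\max_i|F(k_i)-H(k_i)|.
\end{equation}
Let $H_j$ be the distribution function of $L$ under $f_j$, which is continuous. Let $Y$ be a new observation from class $j$, or a randomly chosen training point of that class which is left out of $\hat L$. Lemma 2, applied in the second case to the remaining points, gives $\hat L(Y)-L(Y)\toP0$. So, for each $k$, the indicators of $\hat L(Y)\le k$ and $L(Y)\le k$ agree with probability tending to one. Averaging over $Y$ gives $F_j(k)\toP H_j(k)$ and, with the law of large numbers, $\hat F_j(k)\toP H_j(k)$. Now apply (\ref{polya}). \hfill$\Box$

\head{Proof of Theorem 3} Let $J=2$ and $k_0=\pi_2/\pi_1$. The rule $\{\hat L>k\}$ has conditional risk $\Delta(k)=\pi_1F_1(k)+\pi_2\{1-F_2(k)\}$. Since $\Delta^{CV}(\hat k)\le\Delta^{CV}(k_0)$, writing $\Delta_B$ for the Bayes risk we have
\[
0\le\Delta(\hat k)-\Delta_B\le2\|\Delta^{CV}-\Delta\|_\infty+\{\Delta(k_0)-\Delta_B\}.
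\]
The first term is $o_P(1)$ by Lemma 4. The second is the integral of $|\pi_1f_1-\pi_2f_2|$ over the set where $\{\hat L>k_0\}$ and the Bayes rule disagree. By Lemma 2, a point $x\notin\{b_1,b_2\}$ at which the integrand is positive lies in this set with probability tending to zero. Dominated convergence now gives $E\Delta(\hat k)\to\Delta_B$.

For $J>2$, fix $x$, put $a_j=\pi_jf_j(x)$, and suppose that the chosen class $w$ has loss $\ell=\max_ja_j-a_w>0$. The ordered $a_j$ have a gap of length at least $\ell/(J-1)$ above $a_w$. Let $m$ classes lie above this gap. If they won all their comparisons with the classes below it, each would have at least $J-m$ wins, while $w$ would have at most $J-m-1$. So some comparison across the gap went the wrong way, with loss at least $\ell/(J-1)$. Integrating over $x$, the excess risk is at most $J-1$ times the sum of the pairwise excess risks, computed with weights $\pi_i,\pi_j$. Each of these tends to zero by the two-class case. \hfill$\Box$

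\head{Proof of Lemma 4 when ties are allowed} The idea is that the Gaussian fluctuations of the kernel estimate break ties, independently at different points and in the same way for new and left-out observations.

Work with one class and its true exponent, and drop the class index. Let $q_n$ be any non-random measurable functions, positive and finite almost everywhere. Define $F$ and $\hat F$ as before, with $\hat f/q_n$ in place of $\hat L$. It suffices to prove the lemma for these. Indeed, since the sequence $q_n$ is arbitrary, the convergence is then uniform in $q_n$. We can therefore condition on the other sample and take its density estimate as $q_n$, passing to reciprocals for class 2.

Let $Y_1,Y_2$ be either two new observations, with $V_l=\hat f(Y_l)$, or two distinct randomly chosen training points, with $V_l$ the leave-one-out estimate at $Y_l$. Let $Q_n$ be the empirical measure of $n-2$ other training points, which is independent of $(Y_1,Y_2)$. Let $Q$ be the law of $X$. For $\theta$ near $\theta_0=(A,b)$, define $\delta_\theta,u_\theta$ by using $\theta$ in place of $\theta_0$, and put $\xi_{\theta,y}(x)=K_h(\delta_\theta(y)-\delta_\theta(x))$. Since $0\le K_h\le1/h$, in both cases
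\begin{equation}\label{rep}
V_l=u_\theta(Y_l)\{Q_n\xi_{\theta,Y_l}+O(1/(nh))\}\quad\mbox{at a random }\theta=\theta_0+O_P(n^{-1/2}).
\end{equation}

{\it Step 1: replacing $\theta$ by $\theta_0$.} Fix $y$ such that $g$ is differentiable at $t=\delta(y)\in(0,1)$. By (A2), almost every $y$ qualifies. Write $\xi_\theta=\xi_{\theta,y}$ and $\eta_\theta=\xi_\theta-\xi_{\theta_0}$. The following bounds are uniform on the ball $\|\theta-\theta_0\|\le Mn^{-1/2}$, for any fixed $M$.

The inequality in (\ref{lip}) shows that $\delta_\theta(x)$ is Lipschitz in $\theta$ near $\theta_0$, uniformly in $x$. So $\eta_\theta(x)$ is Lipschitz in $\theta$ with constant $O(h^{-2})=O(n^{1/2})$, and is uniformly bounded on the ball. Hoeffding's inequality on an $n^{-1}$-net, which has polynomially many points, gives $\sup_\theta|(Q_n-Q)\eta_\theta|=O_P(\sqrt{(\log n)/n})$. Next,
\[
Q\eta_\theta=\int\eta_\theta\,\{g(\delta)-g(t)\}\,u\,dx+g(t)\int\eta_\theta\,u\,dx .
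\]
We have $|g(s)-g(t)|\le C|s-t|$ for all $s$. Since $|K'(z)|\le Ce^{-|z|}$ and $n^{-1/2}=o(h)$, we also have $|\eta_\theta|\le Cn^{-1/2}h^{-2}e^{-|\delta-t|/h}$. By Lemma 1, the first integral is $O(n^{-1/2})$.

For the second, fix $0<\rho<\min\{t,1-t\}$. Where $|\delta-t|\le\rho$, we have $u/u_\theta=1+O(n^{-1/2})$. Elsewhere $\xi_\theta=O(n^{-1/2})$, because $K$ is Gaussian and $h=O(n^{-\gamma})$. As $u$ and $u_\theta$ are probability densities, Lemma 1 gives
\[
\int\xi_\theta\,u\,dx=\{1+O(n^{-1/2})\}\int_0^1K_h(\delta_\theta(y)-s)\,ds+O(n^{-1/2})=1+O(n^{-1/2}).
\]
This holds at $\theta_0$ too, so $Q\eta_\theta=O(n^{-1/2})$.

Since $h\log n\to0$, we conclude that $\sup_\theta|Q_n\eta_\theta|=o_P((nh)^{-1/2})$. By independence and bounded convergence, this remains true for $y=Y_l$. Also $Q_n\xi_{\theta_0,Y_l}=O_P(1)$, its mean being at most $\|g\|_\infty$. Hence (\ref{rep}) becomes
\begin{equation}\label{oracle}
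V_l=u(Y_l)\,Q_n\xi_{\theta_0,Y_l}+o_P((nh)^{-1/2}).
\end{equation}

{\it Step 2: two moments.} Put $\mu_n=u\cdot(K_h*g)(\delta)$ and $\sigma_n^2=(nh)^{-1}u^2g(\delta)\int K^2$, and let
\[
Z_l=\{u(Y_l)\,Q_n\xi_{\theta_0,Y_l}-\mu_n(Y_l)\}/\sigma_n(Y_l).
\]
Condition on $(Y_1,Y_2)$. Almost surely the depths $t_l=\delta(Y_l)$ are distinct and $g(t_l)>0$. Moreover,
\[
h\int K_h(t_l-s)^2g(s)\,ds\to g(t_l)\int K^2,\qquad h\int K_h(t_1-s)K_h(t_2-s)g(s)\,ds\to0 .
\]
So $(Z_1,Z_2)$ is a sum of independent centred vectors of size $O((nh)^{-1/2})$, and its covariance matrix tends to the identity. By Lindeberg's theorem, its conditional distribution function converges to $\Phi(z_1)\Phi(z_2)$, where $\Phi'=K$. The convergence is uniform because the limit is continuous.

By (\ref{oracle}), $\{V_l-\mu_n(Y_l)\}/\sigma_n(Y_l)=Z_l+o_P(1)$. Integrating over the independent points $Y_1,Y_2$ and using the uniform continuity of $\Phi$, we obtain, uniformly in $k\in\R$,
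\[
P\{V_1\le kq_n(Y_1)\}=H_n(k)+o(1),\qquad P\{V_l\le kq_n(Y_l),\ l=1,2\}=H_n(k)^2+o(1).
\]
Here $H_n(k)=E\,\Phi(\{kq_n(X)-\mu_n(X)\}/\sigma_n(X))$ is a continuous distribution function. For new observations, the two probabilities are the first two moments of $F(k)$. For training points, they are those of $\hat F(k)$, up to an error of at most $1/n$. Thus $F(k)-H_n(k)$ and $\hat F(k)-H_n(k)$ tend to zero in mean square, uniformly in $k$. An application of (\ref{polya}) finishes the proof. \hfill$\Box$

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Ahmad, I. A. and Lin, P.-E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. {\it IEEE Trans. Inform. Theory} {\bf 22}, 372--375.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\it A Probabilistic Theory of Pattern Recognition}. Springer, New York.
\item Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. {\it Ann. Statist.} {\bf 8}, 231--239.
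\item Dutta, S. and Ghosh, A. K. (2012). On robust classification using projection depth. {\it Ann. Inst. Statist. Math.} {\bf 64}, 657--676.
\item Dutta, S. and Ghosh, A. K. (2016). On affine invariant $L_p$ depth classifiers based on an adaptive choice of $p$. arXiv:1611.05668.
\item Ghosh, A. K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. {\it Scand. J. Statist.} {\bf 32}, 327--350.
\item Hall, P. and Morton, S. C. (1993). On the estimation of entropy. {\it Ann. Inst. Statist. Math.} {\bf 45}, 69--88.
\item Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. {\it J. Amer. Statist. Assoc.} {\bf 107}, 737--753.
\item Liebscher, E. (2005). A semiparametric density estimator based on elliptical distributions. {\it J. Multivariate Anal.} {\bf 92}, 205--225.
\item Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. {\it Theory Probab. Appl.} {\bf 10}, 186--190.
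\item Paindaveine, D. and Van Bever, G. (2015). Nonparametrically consistent depth-based classifiers. {\it Bernoulli} {\bf 21}, 62--82.
\item Parzen, E. (1962). On estimation of a probability density function and mode. {\it Ann. Math. Statist.} {\bf 33}, 1065--1076.
\item Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. {\it Ann. Statist.} {\bf 6}, 506--514.
\item Silverman, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. {\it Ann. Statist.} {\bf 6}, 177--184.
\item Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. {\it Ann. Statist.} {\bf 8}, 240--246.
\item Tewari, A. and Bartlett, P. L. (2007). On the consistency of multiclass classification methods. {\it J. Mach. Learn. Res.} {\bf 8}, 1007--1025.
\end{description}}

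\end{document}
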